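\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cJ}{\mathcal J}
\newcommand{\dd}{\mathrm d}
\newcommand{\bT}{\overline\Theta_n}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\MSE}{\mathsf{MSE}}
\newcommand{\PE}{\mathsf{PE}}
\DeclareMathOperator{\tr}{tr}

\title{Necessary and sufficient conditions for the high-dimensional scaling limits and fluctuations of online least-squares SGD}
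\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Balasubramanian, Ghosal and He showed that online least-squares stochastic gradient descent (SGD), viewed as a space-time field, has a ballistic, a diffusive or a purely random limit according to the noise level. They assumed smoothness of the data moments up to order eight. We find the exact conditions for these limits, assuming no moments of order higher than two. The diffusive and purely random limits hold if and only if one normalized sum of independent vectors is tight. The ballistic limit holds throughout the low-noise regime if and only if that sum is bounded in probability. We characterize the covariance functions for which the limits hold for every data distribution; with uniformly bounded eigenfunctions the condition is $\sum_k\sqrt{\lambda_k}<\infty$. For Gaussian data we locate the exact boundary of the ballistic phase, allowing rough covariance matrices. Finally, we give a necessary and sufficient condition for the Gaussian fluctuations, with no relation imposed between dimension and sample size, and we identify the limit in the regime dominated by the interpolation error, which had been left open.
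\end{abstract}

\tableofcontents

\section{Introduction}

Stochastic gradient descent (SGD), which goes back to Robbins and Monro \cite{RM}, is typically used when the numbers of parameters and of observations are both large. A scaling limit in the uniform norm describes every coordinate of the algorithm at every step. This paper determines which data distributions admit such a limit in linear regression.

Let $(x^t,e^t)_{t\ge0}$ be independent copies of $(X,e)$, where $X\in\R^d$ is centered with covariance $\Sigma$ and $e$ is a centered noise of variance one. The responses are $y^t=(x^t)^\top\theta^*+\sigma e^t$, and online SGD with step size $\eta>0$ is
\[
\theta^{t+1}=\theta^t+\eta\big(y^t-(x^t)^\top\theta^t\big)x^t .
\]
Write $\ip uv=d^{-1}u^\top v$, and let $T$ steps make one unit of time. The coordinates of the error $\Delta^t=\theta^t-\theta^*$ form the particle system
\begin{equation}\label{eq:sgd}
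\Delta^{t+1}=\Delta^t-h\,x^t\ip{x^t}{\Delta^t}+\frac{b_n}{\sqrt T}e^tx^t,
\qquad a_n=\eta dT,\quad h=\frac{a_n}T,\quad b_n=\eta\sigma\sqrt T .
\end{equation}
Here $n$ indexes a sequence of problems with $d,T\to\infty$. All parameters and laws may depend on $n$.

Balasubramanian, Ghosal and He \cite[Theorems 1.6 and 1.10]{BGH} studied data $X_i=W(i/d)$ sampled from a process $W$ on $[0,1]$. They found three scaling limits of \eqref{eq:sgd}, separated by the threshold $\sigma^2\asymp d^2T$, and Gaussian fluctuations below that threshold. They assume bounded eighth moments and Lipschitz-type conditions on the moments of orders two, four and eight. This excludes, for example, Brownian data. Their fluctuation theorem also requires the random fluctuations to be much larger than $1/d$, and the remaining regime is left open in \cite[Remark 1.12]{BGH}. We prove the following, in the same topology.
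\begin{itemize}
\item A necessary and sufficient condition for each of the three limits (Theorem~\ref{thm:main}).
\item Two explicit versions of it: a spectral characterization of the covariances for which the limits hold for all data (Theorem~\ref{thm:cov}), and the exact thresholds for Gaussian data (Theorem~\ref{thm:gauss}).
\item A necessary and sufficient condition for the fluctuation limit (Theorem~\ref{thm:fluc}), and the limit in the open regime (Theorem~\ref{thm:interp}).
\end{itemize}

\subsection{Preliminaries}

We write $|u|=\ip uu^{1/2}$ for $u\in\R^d$, and $\|\cdot\|$ for the supremum norm of a vector, array or function. Weak convergence is denoted by $\Rightarrow$. The variables $\omega_t$ are independent uniform signs, independent of everything else. Constants $C,c>0$ do not depend on $n$. Put
\[
A_n=\Sigma/d,\qquad H^tu=x^t\ip{x^t}u-A_nu ,
\]
so that $H^tu$ is centered for fixed $u$.

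\textbf{Space-time interpolation.} As in \cite{BGH}, a vector $u\in\R^d$ is identified with the piecewise linear function equal to $u_i$ at $i/d$, with $u_0=u_1$. A function is restricted to this grid whenever a vector is required. Let $\tau\ge1$ be an integer and $N=\tau T$. An array $(u^t)_{0\le t\le N}$ is identified with the element of $\cC=C([0,\tau];C([0,1]))$ which equals $u^t$ at time $t/T$ and is linear in between. The array $(\Delta^t)$ is denoted by $\bT$. Convergence and tightness of arrays always refer to $\cC$, for every $\tau$. For vectors they refer to $C([0,1])$.

\subsection{Assumptions}

\begin{assumption}\label{as:1}
\textup{(a)} The variables $X$ and $e$ are independent, and $\Delta^0$ is independent of the observations. The families $\{X_i^2\}_{n,i}$ and $\{e^2\}_n$ are uniformly integrable.

\textup{(b)} There is a continuous covariance function $A$ on $[0,1]^2$ with
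\[
\max_i\frac1d\sum_{j=1}^d\big|\Sigma_{ij}-A(i/d,j/d)\big|\to0 .
\]
\end{assumption}

This assumption is in force throughout. Part (b) only names the limiting drift, which is given by $\cA u(x)=\int_0^1A(x,y)u(y)\,\dd y$. It allows rough perturbations such as $\Sigma_{ij}=A(i/d,j/d)+\mathbf 1_{i=j}$. Fix $\kappa\ge1$ with $\Sigma_{ii}\le\kappa^2$ for all $n,i$. Then
\begin{equation}\label{eq:basic}
\|A_nu\|\le\kappa^2|u|\le\kappa^2\|u\|,\qquad \E\ip Xu^2\le\kappa^2|u|^2 ,
\end{equation}
and $\{|X|^2\}_n$ is uniformly integrable. The next assumption is used only for the fluctuations, whose covariance involves fourth moments.

\begin{assumption}\label{as:2}
The family $\{X_i^4\}_{n,i}$ is uniformly integrable. There is a continuous function $B$ on $[0,1]^4$ such that $\Sigma_{ij}-A(i/d,j/d)$ and $\E X_iX_jX_kX_l-B(i/d,j/d,k/d,l/d)$ tend to zero uniformly in the indices.
\end{assumption}

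By the \emph{sampled model} we mean $X_i=W(i/d)$ for a fixed centered process $W$ with covariance $A$. There the conditions on $X$ in Assumption~\ref{as:1} hold as soon as $A$ is continuous, since $\{W(x)\}$ is then compact in $L^2$. Likewise, Assumption~\ref{as:2} holds if $x\mapsto W(x)$ is continuous in $L^4$.

Our criteria involve two sums of independent vectors, which do not depend on the algorithm:
\[
S_n=\frac1{\sqrt T}\sum_{t<T}e^tx^t,\qquad Q_n(\theta)=\frac1{\sqrt T}\sum_{t<T}H^t\theta\quad(\theta\in C([0,1])).
\]
Some statements also use a condition of Glivenko--Cantelli type:
\begin{equation}\tag{G}\label{G}
V_n:=\max_i\Big(\frac1T\sum_{t<T}(x^t_i)^2\Big)^{1/2}=O_P(1),\qquad
M_n:=\E_\omega\Big\|\frac1{\sqrt T}\sum_{t<T}\omega_tx^t\Big\|=o_P(\sqrt T).
\end{equation}
It holds whenever $\|S_n\|=O_P(1)$, by Lemma~\ref{lem:ball}.

\subsection{Main results}

\subsubsection{Scaling limits}

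Let $\xi_1$ be a centered Gaussian field with $\E\xi_1(s,x)\xi_1(s',y)=(s\wedge s')A(x,y)$, independent of the initial condition. The three limits are instances of
\begin{equation}\label{eq:limit}
\dd\Theta=-a\,\cA\Theta\,\dd s+b\,\dd\xi_1,\qquad\Theta(0,\cdot)=\Theta_0 .
\end{equation}
With $\alpha,\beta>0$, the low-, moderate- and high-noise regimes of \cite{BGH} are $(a_n,b_n)\to(\alpha,0)$, $(\alpha,\alpha\beta)$ and $(0,\alpha)$, respectively. Note that $b_n/a_n=\sigma/(d\sqrt T)$.

\begin{thm}[Scaling limits]\label{thm:main}
Let Assumption~\ref{as:1} hold, $\Delta^0\Rightarrow\Theta_0$ and $(a_n,b_n)\to(a,b)\in[0,\infty)^2$.
\begin{enumerate}
\item \textbf{Low noise ($a>0$, $b=0$).} The convergence of $\bT$ to the solution of \eqref{eq:limit} holds for every sequence of noise levels with $\sigma^2/(d^2T)\to0$ if and only if $\|S_n\|=O_P(1)$. Under \eqref{G}, it holds for a given such sequence if and only if $b_n\|S_n\|\to0$ in probability.
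\item \textbf{Moderate and high noise ($b>0$).} The following are equivalent:
\begin{itemize}
\item[(i)] $S_n$ is tight;
\item[(ii)] $\xi_1$ has a continuous version and $\bT$ converges weakly to the solution of \eqref{eq:limit};
\item[(iii)] $\bT$ is tight.
\end{itemize}
\end{enumerate}
\end{thm}

\begin{rem}
Consider the sampled model with a fixed law for $e$. Every finite set of rationals in $(0,1]$ lies on a grid. Hence tightness of $S_n$ for all $d,T\to\infty$ is the asymptotic equicontinuity, on those rationals, of the normalized sums of copies of $eW$. So the moderate- and high-noise limits hold exactly when $eW$ satisfies the central limit theorem in the uniform norm. The hypotheses of \cite{BGH} are a special case, by Proposition~\ref{prop:suff}.
\end{rem}

We next determine how regular the covariance must be if nothing else is known about the data. For a finitely supported probability measure $\mu$ on $\mathbb Q\cap(0,1]$, let $A_\mu$ be the matrix with entries $\sqrt{\mu(x)\mu(y)}A(x,y)$. Define
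\[
\nu(A)=\sup_\mu\tr A_\mu^{1/2}.
\]

\begin{thm}[The exact condition on the covariance]\label{thm:cov}
Let $A$ be a continuous covariance function, and consider the sampled model.
\begin{enumerate}
\item If $\nu(A)<\infty$, then $S_n$ is tight for every centered $W$ with covariance $A$ and all $d,T\to\infty$. Thus all three limits hold.
\item If $\nu(A)=\infty$, there is a centered $W$ with covariance $A$ such that, for any $T\to\infty$ and a suitable $d\to\infty$, $\|S_n\|$ is not $O_P(1)$. Thus the moderate- and high-noise limits fail, and the low-noise limit fails for some sequence of noise levels.
\end{enumerate}
If $A(x,y)=\sum_k\lambda_k\phi_k(x)\phi_k(y)$ is the Mercer expansion, then
\begin{equation}\label{eq:nu}
\sum_k\sqrt{\lambda_k}\le\nu(A)\le\sum_k\sqrt{\lambda_k}\,\|\phi_k\| .
\end{equation}
\end{thm}

Gaussian data need much less. When their maximum grows with $d$, the ballistic phase ends before the threshold $\sigma^2\asymp d^2T$.

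\begin{thm}[Gaussian data]\label{thm:gauss}
In the setting of Theorem~\ref{thm:main}, let $X$ be Gaussian and $w_n=\E\|X\|$.
\begin{enumerate}
\item Let $a>0$, $b=0$, and let $\Theta_0$ be deterministic with $\cA\Theta_0\ne0$. Then $\bT$ converges to the solution of \eqref{eq:limit} if and only if
\[
\Big(1+\frac{\sigma^2}{d^2}\Big)\frac{w_n^2}T\to0 .
\]
\item For $b>0$ the limit holds if and only if $X$ is tight. In the sampled model this means that $W$ has a continuous version.
\end{enumerate}
\end{thm}

\subsubsection{Fluctuations}

We first center at the discrete mean dynamics. For a scale $\gamma>0$ and a deterministic vector $m^0$, put
\[
m^t=(I-\eta\Sigma)^tm^0,\qquad U_n^t=\gamma(\Delta^t-m^t),\qquad
\zeta_n=\frac\gamma{\sqrt T},\qquad\beta_n=\frac{\gamma\sigma}{d\sqrt T}.
\]
The initial data are \emph{admissible} if $m^0\to\Theta_0$ and $U_n^0\Rightarrow U_0$ in $C([0,1])$ for some $\Theta_0,U_0$. Let $\Theta(s)=\exp(-\alpha s\cA)\Theta_0$. Let $\xi_2,\xi_3$ be centered Gaussian fields, independent of each other and of $U_0$, where $\xi_2$ has the law of $\xi_1$ and
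\begin{equation}\label{eq:xi3}
\E\xi_3(s,x)\xi_3(s',y)=\int_0^{s\wedge s'}\!\!\iint\big[B(x,z,y,z')-A(x,z)A(y,z')\big]\Theta(r,z)\Theta(r,z')\,\dd z\,\dd z'\dd r .
\end{equation}
This is \cite[(13)]{BGH}, with misprints in the arguments corrected.

\begin{thm}[Fluctuations]\label{thm:fluc}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold, $a_n\to\alpha>0$ and $(\zeta_n,\beta_n)\to(\zeta,\beta)\in[0,\infty)^2$. If $\beta=0$, assume also \eqref{G}. The following are equivalent.
\begin{itemize}
\item[(i)] The sequence $\beta_nS_n$ is tight, and $\zeta_nQ_n(\theta)$ is tight for each $\theta\in C([0,1])$.
\item[(ii)] For all admissible initial data, $\beta\xi_2$ and $\zeta\xi_3$ have continuous versions and $U_n$ converges weakly to the solution of
\begin{equation}\label{eq:fluc}
\dd U=-\alpha\cA U\,\dd s+\alpha\beta\,\dd\xi_2+\alpha\zeta\,\dd\xi_3,\qquad U(0,\cdot)=U_0 .
\end{equation}
\end{itemize}
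\end{thm}

To center at $\Theta$, let $\widehat U_n$ be the array with entries $\gamma(\Delta^t_i-\Theta(t/T,i/d))$. Let $W^{1,1}$ be the space of absolutely continuous functions on $[0,1]$, with norm $\|f\|+\int|f'|$.

\begin{thm}[The interpolation error]\label{thm:interp}
Suppose that the hypotheses of Theorem~\ref{thm:fluc} and its condition \textup{(i)} hold in the sampled model, with $\eta=\alpha/(dT)$, $m^0_i=\Theta_0(i/d)$ and $U_n^0\Rightarrow U_0$. Suppose that $\Theta_0\in W^{1,1}$ and that $x\mapsto A(x,\cdot)$ is continuous into $W^{1,1}$. If $\gamma/d\to\rho\in[0,\infty)$, then $\widehat U_n\Rightarrow\widehat U$, where $\widehat U(0,\cdot)=U_0$ and
\begin{gather*}
\dd\widehat U=-\alpha\big(\cA\widehat U+\rho D\big)\dd s+\alpha\beta\,\dd\xi_2+\alpha\zeta\,\dd\xi_3,\\
D(s,x)=\tfrac12\big[A(x,1)\Theta(s,1)-A(x,0)\Theta(s,0)\big].
\end{gather*}
\end{thm}

\begin{rem}
With $\gamma=\min(\sqrt T,\,d\sqrt T/\sigma,\,d)$, every low-noise sequence has a subsequence on which $(\zeta,\beta,\rho)$ exists and has largest entry $1$. So no scaling regime is left out. The case $\rho=0$ contains \cite[Theorem 1.10]{BGH}, and $\rho>0$ answers the question in \cite[Remark 1.12]{BGH}. The new term need not vanish: for $A\equiv1$, $\Theta_0(x)=x$, $U_0=0$ and $\beta=\zeta=0$, we get $\widehat U=-\rho(1-\exp(-\alpha s))/2$.

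The condition on $A$ follows from the bound $\E(W(x)-W(y))^2\le C|x-y|^2$ of \cite{BGH}, by Cauchy--Schwarz. It also holds for every fractional Brownian covariance, by continuity of translations in $L^1$. We interpolate after subtracting $\Theta$. For Lipschitz $\Theta$ and $\rho=0$ this differs from $\gamma(\bT-\Theta)$ by $o(1)$. For $\rho>0$ it avoids an artificial boundary layer caused by the convention $u_0=u_1$.
\end{rem}

\subsection{Related work}

\textbf{High-dimensional limits of SGD.} The closest work is \cite{BGH}. The particle-system formulation, the three regimes and equations \eqref{eq:limit} and \eqref{eq:fluc} are due to its authors. Other high-dimensional results concern empirical distributions of coordinates \cite{WML}, summary statistics \cite{BGJ,CP} or single linear functionals \cite{ABG}. Cerrai, Li, Nair and Yoon \cite{CLNY} bound weak errors for smooth functionals of SGD in a Hilbert space. These results do not address convergence of the whole field in the uniform norm.

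\textbf{Stochastic approximation and partial sums.} Averaging over short blocks and Ornstein--Uhlenbeck limits are classical \cite{KH}. So is the idea of deducing a limit theorem for a recursion from one for the partial sums of its noise. See Walk \cite{Walk} and Berger \cite{Berger} for decreasing steps in infinite dimensions, and Kouritzin \cite{Kou} for the two-way relation between almost sure invariance principles. In fixed dimension, Li and Wu \cite{LW} obtain Ornstein--Uhlenbeck limits for least-squares SGD from second moments, even for dependent data. In our setting no moment of $\|X\|$ is assumed bounded in $n$, and the necessity statements start without any control of $\|X\|$.

\textbf{Probability in Banach spaces.} We use standard tools from \cite{LT}. The truncation in Proposition~\ref{prop:avg} is modeled on the fact that the squares of a Donsker class satisfy a uniform weak law \cite[Section 2.10]{VW}. Lemma~\ref{lem:sums} is an array form of the invariance principle of Kuelbs \cite{Kuelbs}. The random signs in Proposition~\ref{prop:freeze} are borrowed from the Stein--Nikishin maximal principles. The geometry behind Theorem~\ref{thm:cov} is close to Sudakov's work on Hilbert--Schmidt ellipsoids and sample boundedness \cite{Sud}, and its trace bound is of the type found in \cite{OP}.

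\textbf{Additional discussion.} We keep the time scale of \cite{BGH}. A purely short-range covariance has $A=0$, and its drift acts only on a longer scale, which we do not treat. We also do not give rates of convergence.

\section{Applications and examples}\label{sec:app}

\subsection{Scaling limits and fluctuations of the errors}

With $t=\lfloor sT\rfloor$, the estimation and prediction errors are $\MSE_n(s)=|\Delta^t|^2$ and $\PE_n(s)=\ip{\Delta^t}{A_n\Delta^t}$. Put $\MSE(s)=\int\Theta^2\,\dd x$ and $\PE(s)=\int\Theta\,\cA\Theta\,\dd x$, with all fields evaluated at time $s$.

\begin{prop}\label{prop:mse}
If $\bT\Rightarrow\Theta$, then $\MSE_n(s)\Rightarrow\MSE(s)$ and $\PE_n(s)\Rightarrow\PE(s)$. Under the hypotheses of Theorem~\ref{thm:interp}, if $\gamma\to\infty$, then
\begin{align*}
\gamma\big(\MSE_n(s)-\MSE(s)\big)&\Rightarrow2\int_0^1\Theta\,\widehat U\,\dd x+\frac\rho2\big[\Theta^2\big]_{x=0}^{x=1},\\
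\gamma\big(\PE_n(s)-\PE(s)\big)&\Rightarrow2\int_0^1\widehat U\,\cA\Theta\,\dd x+\rho\big[\Theta\,\cA\Theta\big]_{x=0}^{x=1}.
\end{align*}
\end{prop}

\subsection{Sufficient conditions and specific examples}

\begin{prop}\label{prop:suff}
Consider the sampled model, and let $p\ge2$ and $1/p<r\le1$.
\begin{itemize}
\item[(a)] If $\sup_n\E|e|^p<\infty$, $W(0)\in L^p$ and $\|W(x)-W(y)\|_{L^p}\le C|x-y|^r$, then $S_n$ is tight.
\item[(b)] Each of the following implies Assumption~\ref{as:2} and tightness of $Q_n(\theta)$ for every $\theta$:
\begin{enumerate}
\item $W(0)\in L^{2p}$ and $\|W(x)-W(y)\|_{L^{2p}}\le C|x-y|^r$;
\item $\nu(A)<\infty$, and $\E Y^4\le C(\E Y^2)^2$ for all $Y$ in the linear span of $\{W(x)\}$;
\item $W$ is Gaussian with continuous paths.
\end{enumerate}
\end{itemize}
\end{prop}

The hypotheses of \cite{BGH} imply (a) and (b)(1) with $p=2$ and $r=1$.

\textbf{Sinusoidal covariance.} Let $A(x,y)=\sum_k\lambda_k\cos(2\pi k(x-y))$ with summable $\lambda_k\ge0$. By \eqref{eq:nu}, the three limits hold for all data with this covariance exactly when $\sum_k\sqrt{\lambda_k}<\infty$. For $\lambda_k=k^{-q}$, the assumptions of \cite{BGH} require $q>3$. The exact range for arbitrary data is $q>2$. For Gaussian data the limits and \eqref{eq:fluc} hold for every $q>1$, because Kolmogorov's criterion gives continuous paths.

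\textbf{Brownian covariance.} For $A(x,y)=x\wedge y$ we have $\lambda_k\asymp k^{-2}$, so $\nu(A)=\infty$. The limits hold for Brownian data, but fail for another process with the same covariance. In particular, $r=1/2$ cannot be allowed in Proposition~\ref{prop:suff}(a) when $p=2$.

\textbf{A rough perturbation.} Let $X_i=W(i/d)+z_i$, where $W$ is a continuous Gaussian process and the $z_i$ are independent standard normal variables, independent of $W$. Then $w_n\asymp\sqrt{\log d}$. The ballistic limit in Theorem~\ref{thm:gauss} holds exactly when $T\gg(1+\sigma^2/d^2)\log d$.

\section{Proof overview}

We compare SGD with a fixed linear transform of a sum of independent vectors. The transform is invertible, so tightness passes in both directions.

\subsection{Existence and uniqueness of the solutions}

Define $\cJ u(s)=\int_0^s\cA u(r)\,\dd r$ on $\cC$. The norm of $\cJ^k$ is at most $(\tau\|A\|)^k/k!$. Hence $I+a\cJ$ has the bounded inverse $\Phi_a=\sum_k(-a\cJ)^k$. When the driving fields are continuous, the unique continuous solutions of \eqref{eq:limit} and \eqref{eq:fluc} are $\Phi_a(\Theta_0+b\xi_1)$ and $\Phi_\alpha(U_0+\alpha\beta\xi_2+\alpha\zeta\xi_3)$.

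Assumption~\ref{as:1}(b) and the uniform continuity of $A$ give, uniformly over vectors $u$ and arrays $Y$,
\begin{equation}\label{eq:riemann}
\|A_nu-\cA u\|\le o(1)\|u\|,\qquad
\Big\|\Big(\frac1T\sum_{t<v}A_nY^t\Big)_{v\le N}-\cJ Y\Big\|\le o(1)\|Y\| .
\end{equation}
Indeed, all but two of the hat functions of the interpolation have integral $1/d$, and the time sum differs from the time integral by $O(\|Y\|/T)$.

\subsection{For Theorem~\ref{thm:main}}

Let $a_n\to a\ge0$, and consider
\begin{equation}\label{eq:Y}
Y^{t+1}=Y^t-h\,x^t\ip{x^t}{Y^t}+f^t,\qquad F^v=\sum_{t<v}f^t .
\end{equation}
Here $Y^0$ is independent of the observations and $\|Y^0\|=O_P(1)$. Each $f^t$ is a centered function of $(x^t,e^t)$ with $\E|f^t|^2\le C/T$.

\begin{prop}[Averaging]\label{prop:avg}
Assume \eqref{G}. If one of $\|Y\|$ and $\|F\|$ is $O_P(1)$, then
\[
(I+a\cJ)Y=Y^0+F+o_P(1)\quad\text{in }\cC .
\]
\end{prop}

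For necessity, \eqref{G} must be derived from the behavior of SGD itself. The next result does this by showing that on a short interval the drift cannot cancel the noise.

\begin{prop}[Bounded iterates force bounded noise]\label{prop:self}
Let $f^t=b_n'e^tx^t/\sqrt T$, where $b_n'$ has a finite positive limit. If $\|Y\|=O_P(1)$, then $\|S_n\|=O_P(1)$ and \eqref{G} holds.
\end{prop}

\subsection{For Theorem~\ref{thm:fluc}}

The fluctuation solves \eqref{eq:Y} with a forcing that contains $H^tm^t$. The following result passes between the moving vector $m^t$ and a fixed vector.

\begin{prop}\label{prop:freeze}
Let $a_n\to\alpha$ and $P=I-hA_n$, and let $g^0,\dots,g^{N-1}$ be random $d\times d$ matrices. For $j\in\{-1,0,1\}$ and large $n$, define the array $G_j(\theta)^v=\sum_{t<v}g^tP^{jt}\theta$. If $G_0(\theta)$ is tight for each $\theta\in C([0,1])$, then $G_{\pm1}(\theta_n)$ is tight for each convergent sequence $\theta_n$.
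\end{prop}

\section{Proofs for the scaling limits}

We use the following known inequalities. All except (T4) can be found in \cite[Chapters 2--4]{LT}.
\begin{itemize}
\item[(T1)] (Contraction.) The quantity $\E\|\sum_t\omega_tc_tv_t\|$ is convex in $(c_t)$ and nondecreasing in each $|c_t|$.
\item[(T2)] (L\'evy.) Partial sums $Z^v$ of independent symmetric vectors satisfy $\PP(\max_{v\le T}\|Z^v\|>u)\le2\PP(\|Z^T\|>u)$.
\item[(T3)] (Khintchine--Kahane and Paley--Zygmund.) A Rademacher sum or centered Gaussian vector $\Gamma$ satisfies $\PP(\|\Gamma\|\ge\frac12\E\|\Gamma\|)\ge c$, with $c$ universal. Also $\E|\sum_t\omega_tc_t|\ge\frac12(\sum_tc_t^2)^{1/2}$.
\item[(T4)] (Montgomery-Smith \cite{MS}.) Partial sums of i.i.d.\ vectors in a separable Banach space satisfy $\PP(\max_{v\le T}\|Z^v\|>u)\le C\PP(\|Z^T\|>u/C)$, with $C$ universal.
\item[(T5)] (Chevet.) For Gaussian $X$, $\E\max_i(\sum_{t<T}(x_i^t)^2)^{1/2}\le C(\kappa\sqrt T+\E\|X\|)$.
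\end{itemize}
We also use the $L^1$ law of large numbers for uniformly integrable arrays of independent variables.

\subsection{Averaging of the interaction}

\begin{proof}[Proof of Proposition~\ref{prop:avg}]
It suffices to prove that
\begin{equation}\label{eq:R}
\max_{v\le N}\Big\|\frac1T\sum_{t<v}H^tY^t\Big\|=o_P(1).
\end{equation}
Indeed, summing \eqref{eq:Y} and using \eqref{eq:riemann} then gives
\[
\|(I+a\cJ)Y-Y^0-F\|\le o_P(1)+o(1)\|Y\|.
\]
As $\Phi_a$ is bounded, $\|F\|=O_P(1)$ implies $\|Y\|=O_P(1)$, and the claim follows in both cases. To prove \eqref{eq:R} we may assume that $\|Y^0\|$ is bounded by a constant, since this can be arranged by changing $Y^0$ on an event of arbitrarily small probability.

\textbf{Step 1: energy estimates.} Let $K_tu=h\,x^t\ip{x^t}u\mathbf 1\{h|x^t|^2\le1\}$, and define $\tilde Y^0=Y^0$ and $\tilde Y^{t+1}=(I-K_t)\tilde Y^t+f^t$. Since $Nh$ is bounded and $h\to0$, uniform integrability gives
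\[
\PP(\tilde Y\ne Y)\le Nh\,\E\big[|X|^2\mathbf 1\{|X|^2>1/h\}\big]\to0 .
\]
So we may prove \eqref{eq:R} for $\tilde Y$. The symmetric matrices $K_t$ satisfy $0\preceq K_t\preceq I$ and $\E K_t^2\preceq\E K_t\preceq h\kappa^2I$. Also $\tilde Y^t$ is independent of $(K_t,f^t)$. Therefore
\[
\E|\tilde Y^{t+1}|^2=\E|(I-K_t)\tilde Y^t|^2-2\E\ip{K_t\tilde Y^t}{f^t}+\E|f^t|^2\le(1+h\kappa^2)\E|\tilde Y^t|^2+2\E|f^t|^2 ,
\]
and $\E|\tilde Y^t|^2\le C$ for $t\le N$. Each increment of $\tilde Y$ is the sum of $-(\E K_t)\tilde Y^t$, whose second moment is $O(T^{-2})$, and a martingale difference whose second moment is $O(T^{-1})$. Hence
\begin{equation}\label{eq:incr}
\E|\tilde Y^v-\tilde Y^t|^2\le C(v-t)/T,\qquad t\le v\le N.
\end{equation}

\textbf{Step 2: a fixed vector.} We claim that for all $L,\delta>0$,
\begin{equation}\label{eq:fixed}
\sup_{|u|\le L}\PP\Big(\max_{v\le T}\Big\|\frac1T\sum_{t<v}H^tu\Big\|>\delta\Big)\to0 .
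\end{equation}
Put $r_t=\ip{x^t}u$, so that $|r_t|\le L|x^t|$. The variables $x_i^tr_t$ are uniformly integrable. Thus each entry of the array $\Xi=(T^{-1}\sum_{t<v}H^tu)_{v\le T}$ tends to zero in $L^1$, uniformly in $v,i,u$. Let $\Xi'$ be an independent copy of $\Xi$. Considering $\Xi'$ at an entry where $|\Xi|$ is largest gives $\PP(\|\Xi\|>\delta)\le2\PP(\|\Xi-\Xi'\|>\delta/2)$ for large $n$. Inserting signs and applying (T2), we obtain
\[
\PP(\|\Xi\|>\delta)\le8\,\PP\Big(\Big\|\frac1T\sum_{t<T}\omega_tr_tx^t\Big\|>\frac\delta4\Big).
\]
Split $r_t$ at a level $K$. Use (T1) for the bounded part, and Cauchy--Schwarz in each coordinate for the rest:
\[
\E_\omega\Big\|\frac1T\sum_{t<T}\omega_tr_tx^t\Big\|\le\frac{KM_n}{\sqrt T}+V_n\Big(\frac1T\sum_{t<T}L^2|x^t|^2\mathbf 1\{L|x^t|>K\}\Big)^{1/2}.
\]
The right side does not depend on $u$. By \eqref{G} and uniform integrability, it tends to zero in probability as $n\to\infty$ and then $K\to\infty$. Markov's inequality, conditionally on the data, proves \eqref{eq:fixed}.

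\textbf{Step 3: freezing on blocks.} Fix $k$, and divide $\{0,\dots,N-1\}$ into at most $\tau k$ intervals of length at most $\lceil T/k\rceil$. Let $\pi(t)$ be the first point of the interval containing $t$. On each interval, $\tilde Y^{\pi(t)}$ is independent of the data in that interval, and $\E|\tilde Y^{\pi(t)}|^2\le C$. So \eqref{eq:fixed} gives \eqref{eq:R} with $\tilde Y^{\pi(t)}$ in place of $Y^t$.

For $z^t=\tilde Y^t-\tilde Y^{\pi(t)}$, Cauchy--Schwarz and \eqref{eq:basic} give
\[
\max_{v\le N}\Big\|\frac1T\sum_{t<v}H^tz^t\Big\|\le\max_i\Big(\frac1T\sum_{t<N}(x_i^t)^2\Big)^{1/2}\Big(\frac1T\sum_{t<N}\ip{x^t}{z^t}^2\Big)^{1/2}+\frac{\kappa^2}T\sum_{t<N}|z^t| .
\]
The first factor is at most a sum of $\tau$ copies of $V_n$, so it is $O_P(1)$. The vector $z^t$ is independent of $x^t$, and $\E|z^t|^2\le C/k$ by \eqref{eq:incr}. Hence the second factor and the last term have expectation at most $Ck^{-1/2}$. Letting $n\to\infty$ and then $k\to\infty$ proves \eqref{eq:R}.
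\end{proof}

\subsection{Tightness}

\begin{lemma}\label{lem:ball}
There is $c_0>0$ such that, for all $n$ and all finite families of vectors $v_t\in\R^d$,
\[
\PP\Big(\Big\|\sum_te^tv_t\Big\|\ge c_0\,\E\Big\|\sum_t\omega_tv_t\Big\|\Big)\ge c_0 .
\]
Consequently $\|S_n\|=O_P(1)$ implies \eqref{G}.
\end{lemma}

\begin{proof}
Let $(\tilde e^t)$ be an independent copy of $(e^t)$, and put $c_t=|e^t-\tilde e^t|$. The variables $c_t^2$ are uniformly integrable with mean $2$, so $p=\inf_n\E(c_t\wedge1)>0$. Let $\psi(c)=\E_\omega\|\sum_t\omega_tc_tv_t\|$. By (T1) and Jensen's inequality,
\[
\psi(c\wedge1)\le\min\{\psi(c),\psi(1)\},\qquad\E\psi(c\wedge1)\ge p\,\psi(1).
\]
Hence $\PP(\psi(c)\ge p\psi(1)/2)\ge p/2$. By (T3), $\|\sum_t\omega_tc_tv_t\|\ge p\psi(1)/4$ with probability bounded below. This sum has the law of $\sum_te^tv_t-\sum_t\tilde e^tv_t$, so the triangle inequality gives the first claim.

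Conditioning on the data now gives $c_0\PP(M_n\ge L)\le\PP(\|S_n\|\ge c_0L)$. Also $V_n\le2M_n$ by (T3). This proves the second claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:self}]
Fix $L$, and let $k$ be chosen below. Divide $\{0,\dots,T-1\}$ into $k$ intervals of length at most $\lceil T/k\rceil$. Let $\mathcal I$ be an interval which maximizes
\[
v=\max_i\Big(\frac1T\sum_{t\in\mathcal I}(x^t_i)^2\Big)^{1/2}.
\]
Then $v\ge V_n/\sqrt k$, and $\mathcal I$ depends only on $(x^t)$. By Lemma~\ref{lem:ball} and (T3), conditionally on $(x^t)$ the event
\begin{equation}\label{eq:large}
\Big\|\sum_{t\in\mathcal I}f^t\Big\|\ge\tfrac12c_0b_n'v
\end{equation}
has probability at least $c_0$.

Let $\Omega_n$ be the event that $\|Y\|\le L$ and that the sum of $|x^t|^2/T$ over each of the $k$ intervals is at most $2\kappa^2/k$. The law of large numbers gives $\PP(\Omega_n^c)\le\PP(\|Y\|>L)+o(1)$. On $\Omega_n$, Cauchy--Schwarz gives
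\[
\Big\|h\sum_{t\in\mathcal I}x^t\ip{x^t}{Y^t}\Big\|\le a_nv\,L\kappa\sqrt{2/k}\le\tfrac14c_0b_n'v
\]
for large $n$, provided $k=k(L)$ is large. If \eqref{eq:large} also holds, the increment of $Y$ over $\mathcal I$ has norm at least $c_0b_n'v/4$ and at most $2L$. It follows that
\[
c_0\,\PP\Big(V_n>\frac{8L\sqrt k}{c_0b_n'}\Big)\le\PP(\|Y\|>L)+o(1).
\]
As $L$ is arbitrary, $V_n=O_P(1)$. Summing \eqref{eq:Y} over $t<T$ now yields
\[
b_n'\|S_n\|\le2\|Y\|+a_nV_n\|Y\|\Big(\frac1T\sum_{t<T}|x^t|^2\Big)^{1/2}=O_P(1),
\]
and Lemma~\ref{lem:ball} gives \eqref{G}.
\end{proof}

\begin{lemma}\label{lem:sums}
For each $n$, let $z^t\in\R^d$ be i.i.d.\ and centered, with $\{(z_i^t)^2\}_{n,i}$ uniformly integrable. Let $Z^v=T^{-1/2}\sum_{t<v}z^t$. The array $Z$ is tight if and only if the vector $Z^T$ is tight. For any $c_n\ge0$, $c_n\|Z\|=o_P(1)$ if and only if $c_n\|Z^T\|=o_P(1)$.
\end{lemma}

\begin{proof}
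Only the implications from $Z^T$ to $Z$ need proof. The second one is (T4), applied on each of the $\tau$ unit intervals. For the first, let $\Pi_m$ be linear interpolation at the points $j/m$ in space. Tightness of $Z^T$ gives $\|Z^T-\Pi_mZ^T\|\to0$ in probability as $m\to\infty$, uniformly in $n$. By (T4) applied to $z^t-\Pi_mz^t$, the same holds for $\|Z-\Pi_mZ\|$. For fixed $m$, $\Pi_mZ$ is determined by $m+1$ scalar partial-sum processes. These have bounded variances and satisfy Lindeberg's condition, so they are tight. Hence $Z$ is tight.
\end{proof}

\subsection{Limit identification}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $Z^v=T^{-1/2}\sum_{t<v}e^tx^t$, so that $Z^T=S_n$. By independence, the variables $e^2X_i^2$ are uniformly integrable, and Lemma~\ref{lem:sums} applies. The array $\bT$ solves \eqref{eq:Y} with $F=b_nZ$.

\textbf{Low noise.} Assume \eqref{G}. If $b_n\|S_n\|=o_P(1)$, then $\|F\|=o_P(1)$, and Proposition~\ref{prop:avg} gives $\bT=\Phi_a\Delta^0+o_P(1)\Rightarrow\Phi_a\Theta_0$. Conversely, suppose that $\bT\Rightarrow\Phi_a\Theta_0$. The continuous map $u\mapsto(I+a\cJ)u-u(0,\cdot)$ vanishes at the limit. So Proposition~\ref{prop:avg} gives $\|F\|=o_P(1)$. This proves the assertion under \eqref{G}. Together with Lemma~\ref{lem:ball}, it shows that $\|S_n\|=O_P(1)$ is sufficient for all low noise levels.

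Now suppose that convergence holds for all low noise levels, without assuming \eqref{G}. Let $Y$ solve \eqref{eq:Y} with $Y^0=0$ and $F=Z$. By linearity, the runs with noise levels $2\sigma$ and $\sigma$ differ by $b_nY$. Thus $b_n\|Y\|=O_P(1)$ for every positive sequence $b_n\to0$. This forces $\|Y\|=O_P(1)$: otherwise $\PP(\|Y\|>k^2)$ is bounded below along some subsequence $n_k$, and we may take $b_{n_k}=1/k$. Proposition~\ref{prop:self} gives $\|S_n\|=O_P(1)$.

\textbf{Moderate and high noise.} Assume (i). If $(j_n-l_n)/d\to0$, then $S_n(j_n/d)-S_n(l_n/d)\to0$ in probability. By Lindeberg's theorem its variance $\E(X_{j_n}-X_{l_n})^2$ tends to zero. Cauchy--Schwarz then gives
\[
\lim_{\delta\to0}\limsup_n\max_i\max_{|j-l|\le\delta d}|\Sigma_{ij}-\Sigma_{il}|=0 .
\]
Averaging over $l$ and using Assumption~\ref{as:1}(b), we get $\max_{i,j}|\Sigma_{ij}-A(i/d,j/d)|\to0$. By Lindeberg's theorem, the finite-dimensional laws of $Z$ converge to those of $\xi_1$. As $Z$ is tight, $\xi_1$ has a continuous version, and $(\Delta^0,Z)\Rightarrow(\Theta_0,\xi_1)$ by independence. Lemma~\ref{lem:ball} gives \eqref{G}, and Proposition~\ref{prop:avg} gives (ii).

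Clearly (ii) implies (iii). If (iii) holds, Proposition~\ref{prop:self} gives \eqref{G}. Then $b_nZ=(I+a\cJ)\bT-\Delta^0+o_P(1)$ is tight, which gives (i).
\end{proof}

\subsection{The condition on the covariance}

Put $\varphi_x=(\sqrt{\lambda_k}\phi_k(x))_k\in\ell^2$, and write $(\cdot,\cdot)$ for the inner product of $\ell^2$. Then $(\varphi_x,\varphi_y)=A(x,y)$, and $x\mapsto\varphi_x$ is continuous. Define $K_\mu:L^2(\mu)\to\ell^2$ by $K_\mu f=\int f(x)\varphi_x\,\dd\mu(x)$, and let $R_\mu=K_\mu K_\mu^*=\int\varphi_x\otimes\varphi_x\,\dd\mu(x)$. With $\|\cdot\|_1$ denoting the trace norm,
\[
\tr A_\mu^{1/2}=\tr R_\mu^{1/2}=\|K_\mu\|_1 .
\]

\begin{lemma}\label{lem:nu}
Let $\nu(A)<\infty$. If random vectors $\Gamma_n\in\R^d$ satisfy $\E(u^\top\Gamma_n)^2\le C\sum_{i,j}u_iu_jA(i/d,j/d)$ for all $u$, then $\Gamma_n$ is tight.
\end{lemma}

\begin{proof}
Enumerate the rationals in $(0,1]$. Let $\Pi_m$ now be the orthogonal projection onto the span of the $\varphi_x$ for the first $m$ of them. The numbers $\nu_m=\sup_\mu\|(I-\Pi_m)K_\mu\|_1$ are nonincreasing, and we claim that they tend to zero.

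Otherwise there are $c>0$, indices $m_1<m_2<\cdots$ and measures $\mu_j$, supported on the first $m_{j+1}$ rationals, such that $\|(\Pi_{m_{j+1}}-\Pi_{m_j})K_{\mu_j}\|_1>c$. The block row $K=r^{-1/2}[K_{\mu_1},\dots,K_{\mu_r}]$ satisfies $KK^*=R_\mu$ for $\mu=r^{-1}\sum_{j\le r}\mu_j$. The trace norm of a block matrix is at least that of its block diagonal. Hence $\nu(A)\ge\|K\|_1\ge c\sqrt r$ for every $r$, a contradiction.

By hypothesis, $\varphi_{i/d}\mapsto\Gamma_n(i/d)$ extends to a linear map $\Lambda:\ell^2\to L^2(\PP)$ of norm at most $C$. The vector $(\Lambda\Pi_m\varphi_{i/d})_i$ is a combination of at most $m$ fixed continuous functions, restricted to the grid, with coefficients bounded in $L^2$. So it is tight for fixed $m$.

Put $\varphi'_x=(I-\Pi_m)\varphi_x$. Let $\iota$ be a grid point which maximizes $|\Lambda\varphi'_x|$, and let $\mu$ be its law. Let $(l_j,v_j)$ be the eigenpairs of the finite-rank operator $\E\,\varphi'_\iota\otimes\varphi'_\iota$ with $l_j>0$ and $v_j$ orthonormal. Almost surely $\varphi'_\iota$ lies in the span of the $v_j$. Therefore
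\[
\E\max_i|\Lambda\varphi'_{i/d}|=\E\Big|\sum_j(\Lambda v_j)(v_j,\varphi'_\iota)\Big|\le C\sum_j\sqrt{l_j}=C\|(I-\Pi_m)K_\mu\|_1\le C\nu_m .
\]
Letting $m\to\infty$ proves tightness.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cov}]
Part 1 is Lemma~\ref{lem:nu} with $\Gamma_n=S_n$.

For part 2, fix $j\ge1$. Choose a finite set $\mathcal Q_j$ of rationals in $(0,1]$ such that the maximum $L_j$ of $\tr R_\mu^{1/2}$ over probability measures on $\mathcal Q_j$ is at least $2^j$. Let $\mu$ be a maximizer, and let $\mathcal H$ be the span of the $\varphi_x$ for $x$ in its support. On $\mathcal H$ the operator $R_\mu$ is invertible. For $x$ in the support, the derivative of $\tr R_\mu^{1/2}$ in the weight $\mu(x)$ is $\frac12(\varphi_x,R_\mu^{-1/2}\varphi_x)$. By maximality these derivatives are equal, and their $\mu$-average is $L_j/2$. Hence $(\varphi_x,R_\mu^{-1/2}\varphi_x)=L_j$ on the support of $\mu$.

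Let $\iota_j$ have law $\mu$. The process $x\mapsto\omega_j(R_\mu^{-1/2}\varphi_{\iota_j},\varphi_x)$ has covariance $(\Pi\varphi_x,\Pi\varphi_y)$, where $\Pi$ projects onto $\mathcal H$. Its value at $\iota_j$ is $\omega_jL_j$. Add an independent centered Gaussian process with covariance $((I-\Pi)\varphi_x,(I-\Pi)\varphi_y)$, and call the sum $W_j$. Take these processes independent over $j$. Then $W=\sum_{j\ge1}2^{-j/2}W_j$ converges in $L^2$ at each point, is centered, and has covariance $A$.

Given $T$, choose $j$ with $2^{j/2}\ge T$, and let $d\ge n$ be a common denominator of $\mathcal Q_j$. Take $\iota_j$ and $\omega_j$ from the first observation. Then $S_n(\iota_j)$ equals $\omega_jT^{-1/2}2^{-j/2}L_je^0$ plus a term which does not involve $\omega_j$. Conditioning on everything except $\omega_j$ gives $\PP(\|S_n\|\ge\sqrt T|e^0|\mid e^0)\ge1/2$. By Lemma~\ref{lem:ball} with a single vector, $\PP(|e^0|\ge c_0)\ge c_0$. So $\|S_n\|$ is not $O_P(1)$, and Theorem~\ref{thm:main} gives the stated failures.

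The upper bound in \eqref{eq:nu} follows by writing $K_\mu$ as the sum of its rows, which are rank-one operators of norms at most $\sqrt{\lambda_k}\|\phi_k\|$. For the lower bound, let $\mu$ be uniform on $\{1/d,\dots,1\}$. As $d\to\infty$, $R_\mu$ converges in operator norm to $\operatorname{diag}(\lambda_k)$. The eigenvalues therefore converge, and Fatou's lemma applies.
\end{proof}

\subsection{Gaussian data}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
The vector $S_n$ has the law of $(T^{-1}\sum_{t<T}(e^t)^2)^{1/2}X$ with independent factors, and the scalar factor tends to $1$ in probability. Hence $S_n$ is tight exactly when $X$ is. In the sampled model, a continuous version of $W$ gives tightness, and any limit point of $X$ is a continuous Gaussian process with covariance $A$. This proves part 2.

By (T3), $b_n\|S_n\|=o_P(1)$ if and only if $b_nw_n\to0$. If $w_n^2/T\to0$, then \eqref{G} holds, by (T5) and the identity $\E M_n=w_n$. In view of Theorem~\ref{thm:main}, it remains to show that $\bT\Rightarrow\Theta$ implies $w_n^2/T\to0$.

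Write $x^t=\Sigma^{1/2}z^t$ with $z^t$ standard normal. Let $u_t$ be the Euclidean unit vector along $\Sigma^{1/2}\Delta^t$, or a fixed unit vector if this is zero. Put $g_t=u_t^\top z^t$ and $s_t=\ip{\Delta^t}{A_n\Delta^t}^{1/2}$, so that $\ip{x^t}{\Delta^t}=s_tg_t$. With fresh standard normal variables $g_t'$, define
\[
\tilde x^t=x^t+(g_t'-g_t)\Sigma^{1/2}u_t,\qquad c_t=\frac{b_ne^t}{\sqrt T}-hs_tg_t .
\]
The vector $\tilde x^t$ has the law of $X$, and it is independent of the past and $(g_t,e^t)$ jointly. By \eqref{eq:sgd},
\begin{equation}\label{eq:decouple}
\sum_{t<v}c_t\tilde x^t=\Delta^v-\Delta^0+\Sigma^{1/2}\sum_{t<v}c_t(g_t'-g_t)u_t .
\end{equation}

Since $\cA\Theta_0\ne0$, we have $\int\Theta_0\,\cA\Theta_0>0$. Fix a small $\delta>0$ and put $\ell=\lfloor\delta T\rfloor$. The next estimates hold with probability tending to one, with constants independent of $\delta$. Convergence of $\bT$ gives $c\le s_t\le C$ and $\|\Delta^t-\Delta^0\|\le C\delta$ for $t\le\ell$. The map $\Sigma^{1/2}$ has norm at most $\kappa$ from the Euclidean norm to $\|\cdot\|$. In the last sum of \eqref{eq:decouple}, the part containing $b_n$ is a martingale with Euclidean second moment at most $2b_n^2\delta$. So it is uniformly $o_P(1)$ by Doob's inequality. The other part has norm at most $Ch\sum_{t<\ell}|g_t(g_t'-g_t)|\le C\delta$. Moreover, given the past and $e^t$, the event $|c_t|\ge hs_t/2$ has probability at least $\PP(|g_t|\ge1/2)>1/2$. By the martingale weak law it occurs for at least half of the indices $t<\ell$. Thus
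\begin{equation}\label{eq:clock}
\max_{v\le\ell}\Big\|\sum_{t<v}c_t\tilde x^t\Big\|\le C\delta,\qquad\sum_{t<\ell}c_t^2\ge q:=\frac{c\delta}T .
\end{equation}

We stop the sum when its quadratic variation reaches $q$. Define
\[
\tilde c_t=\operatorname{sgn}(c_t)\min\Big\{|c_t|,\Big(q-\sum_{r<t}\tilde c_r^2\Big)^{1/2}\Big\}\quad(t<\ell),\qquad
\tilde c_\ell=\Big(q-\sum_{r<\ell}\tilde c_r^2\Big)^{1/2}.
\]
For $\lambda\in\R^d$, the process $\exp\big(\mathrm i\lambda^\top\sum_{t<v}\tilde c_t\tilde x^t+\frac12\lambda^\top\Sigma\lambda\sum_{t<v}\tilde c_t^2\big)$ is a bounded martingale. Since $\sum_{t\le\ell}\tilde c_t^2=q$, the vector $\sum_{t\le\ell}\tilde c_t\tilde x^t$ has the law of $\sqrt qX$. On the event \eqref{eq:clock} it is a convex combination of two consecutive partial sums appearing there. Hence $\PP(\sqrt q\|X\|\le C\delta)\to1$. By (T3), $\limsup_nw_n/\sqrt T\le C\sqrt\delta$. Let $\delta\to0$.
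\end{proof}

\section{Proofs for the fluctuations}

\subsection{Tightness}

\begin{proof}[Proof of Proposition~\ref{prop:freeze}]
Realize all the arrays on one probability space. For each $n$, $\theta\mapsto G_0(\theta)$ is a continuous linear map from $C([0,1])$ to the $\cC$-valued random variables, equipped with convergence in probability. These maps are pointwise bounded. By the Banach--Steinhaus theorem for maps from a Banach space to a topological vector space \cite[Theorem 2.6]{Rudin}, they are equicontinuous. So for each $\delta>0$ there is $L$ with
\begin{equation}\label{eq:BS}
\PP(\|G_0(\theta)\|>L)\le\delta\qquad\text{for all $n$ and all }\|\theta\|\le1.
\end{equation}
In particular, $G_0(\theta_n)$ is tight whenever $\theta_n$ converges.

We may assume that $\|\theta_n\|\le1/2$. Put $u_k=(2\kappa^2)^{-k}A_n^k\theta_n$. By \eqref{eq:basic}, $\sum_k\|u_k\|\le1$. By \eqref{eq:riemann}, each $u_k$ converges as $n\to\infty$. Any vectors $y_k$ in a normed space satisfy $\PP(\|\sum_{k\le K}\omega_ky_k\|\ge\max_{k\le K}\|y_k\|)\ge1/2$, as one sees by flipping the sign of the largest. Apply \eqref{eq:BS} to $\sum_{k\le K}\omega_ku_k$ and let $K\to\infty$. This gives
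\begin{equation}\label{eq:supk}
\PP\Big(\sup_k\|G_0(u_k)\|>L\Big)\le2\delta .
\end{equation}

Let $j=\pm1$. For large $n$, the binomial series gives
\[
P^{jt}\theta_n=\sum_{k\ge0}c_k(t)u_k,\qquad c_k(t)=\binom{jt}k(-2\kappa^2h)^k,\qquad
\sum_{k\ge0}2^k|c_k(N)|\le(1-4\kappa^2h)^{-N}\le C .
\]
For each $k$, $c_k(t)$ has constant sign and nondecreasing modulus on $\{0,\dots,N\}$. Summation by parts gives $G_j(\theta_n)=\sum_k\Gamma_k$, where
\[
\Gamma_k^v=c_k(v)G_0(u_k)^v-\sum_{t<v}\big(c_k(t+1)-c_k(t)\big)G_0(u_k)^{t+1}.
\]
Thus $\|\Gamma_k\|\le C2^{-k}\|G_0(u_k)\|$. By \eqref{eq:supk}, $\sum_{k>K}\|\Gamma_k\|\to0$ in probability as $K\to\infty$, uniformly in $n$.

For fixed $k$, $c_k(t)$ is a polynomial in $t/T$ whose coefficients converge to those of $p_k(s)=(-2j\kappa^2\alpha s)^k/k!$. Hence $\Gamma_k$ differs by $o(1)\|G_0(u_k)\|$ from the image of $G_0(u_k)$ under the bounded operator $G\mapsto p_kG-\int_0^\cdot p_k'G\,\dd s$. So each $\Gamma_k$ is tight, and therefore so is their sum.
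\end{proof}

\subsection{Limit identification}

\begin{proof}[Proof of Theorem~\ref{thm:fluc}]
We have $m^t=P^tm^0$. By \eqref{eq:basic} the array $m$ is bounded, and by \eqref{eq:riemann} it converges to $\Phi_\alpha\Theta_0=\Theta$. Subtracting its recursion from \eqref{eq:sgd} shows that $U_n$ solves \eqref{eq:Y} with $F=a_n(F_2-F_3)$, where
\[
F_2^v=\frac{\beta_n}{\sqrt T}\sum_{t<v}e^tx^t,\qquad F_3^v=\frac{\zeta_n}{\sqrt T}\sum_{t<v}H^tP^tm^0 .
\]
For bounded $u$ we have $(H^tu)_i^2\le C(1+(x_i^t)^4+|x^t|^4)$, and the right side is uniformly integrable. In particular, $\E|f^t|^2\le C/T$.

Assume (i). Condition \eqref{G} holds by hypothesis if $\beta=0$, and by Lemma~\ref{lem:ball} if $\beta>0$. Lemma~\ref{lem:sums} shows that $F_2$ is tight, and that $G_0(\theta)$ is tight for $g^t=\zeta_nT^{-1/2}H^t$ and every $\theta$. By Proposition~\ref{prop:freeze}, $F_3=G_1(m^0)$ is tight.

The summands of $(F_2,F_3)$ are independent and satisfy Lindeberg's condition. The two arrays are uncorrelated, because $e$ is centered and independent of $X$. Also
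\[
\E(H^tm^t)_i(H^tm^t)_j=\frac1{d^2}\sum_{k,l}\big(\E X_iX_kX_jX_l-\Sigma_{ik}\Sigma_{jl}\big)m_k^tm_l^t .
\]
By Assumption~\ref{as:2} and \eqref{eq:xi3}, the covariances of $(F_2,F_3)$ converge to those of $(\beta\xi_2,-\zeta\xi_3)$. Hence these fields have continuous versions, and $(U_n^0,F_2,F_3)\Rightarrow(U_0,\beta\xi_2,-\zeta\xi_3)$. Proposition~\ref{prop:avg} gives (ii).

Assume (ii). First take $\Delta^0=m^0=0$, so that $F_3=0$. If $\beta>0$, Proposition~\ref{prop:self} with $b_n'=a_n\beta_n$ gives \eqref{G}. So \eqref{G} holds in all cases. Proposition~\ref{prop:avg} shows that $F_2$ is tight, and hence so is $\beta_nS_n$.

Next take $\Delta^0=m^0=\theta$ for an arbitrary $\theta\in C([0,1])$. The same proposition shows that $F$ is tight, and hence so is $F_3$. This is the hypothesis of Proposition~\ref{prop:freeze} for $g^t=\zeta_nT^{-1/2}H^tP^t$. For these matrices $G_{-1}(\theta)^T=\zeta_nQ_n(\theta)$, which is therefore tight.
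\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:interp}]
Let $\{\cdot\}$ denote the fractional part. For $f\in W^{1,1}$, integration by parts on each cell gives the first Euler--Maclaurin identity
\[
E_d(f):=\sum_{j=1}^df(j/d)-d\int_0^1f=\int_0^1\{d\cdot y\}f'(y)\,\dd y .
\]
The functionals $E_d$ have norm at most one on $W^{1,1}$. For $f\in C^1$ we have
\begin{equation}\label{eq:EM}
E_d(f)\to\tfrac12\big(f(1)-f(0)\big).
\end{equation}
By density, \eqref{eq:EM} holds uniformly on compact subsets of $W^{1,1}$.

Since $\cA u=\int A(y,\cdot)u(y)\,\dd y$, the operator $\cA$ is bounded from $C([0,1])$ to $W^{1,1}$. So $s\mapsto\Theta(s)$ is continuous into $W^{1,1}$. Multiplication is continuous in $W^{1,1}$, so the family $\{A(x,\cdot)\Theta(s,\cdot)\}_{s\le\tau,\,x\le1}$ is compact. Therefore, uniformly in $s$ and on the grid,
\begin{equation}\label{eq:quad}
A_n\Theta(s)=\cA\Theta(s)+d^{-1}D(s)+o(d^{-1}).
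\end{equation}

Let $\Psi$ solve $\partial_s\Psi=-\alpha(\cA\Psi+D)$ with $\Psi(0)=0$. Let $\tilde m^t$ be the restriction of $\Theta(t/T)+d^{-1}\Psi(t/T)$ to the grid. With $h=\alpha/T$ and the right sides evaluated at time $t/T$,
\begin{align*}
\tilde m^{t+1}-\tilde m^t&=-h\cA\Theta-\frac hd\big(\cA\Psi+D+o(1)\big)+O(T^{-2}),\\
hA_n\tilde m^t&=h\cA\Theta+\frac hd\big(D+\cA\Psi+o(1)\big).
\end{align*}
Thus $\|\tilde m^{t+1}-P\tilde m^t\|=O(T^{-2})+o(1/(dT))$, uniformly in $t$. As $\tilde m^0=m^0$ and the powers $P^t$, $t\le N$, are bounded in the supremum norm, $\|m-\tilde m\|=O(1/T)+o(1/d)$. Since $\gamma=O(\sqrt T)$ and $\gamma/d\to\rho$, we obtain $\widehat U_n=U_n+\rho\Psi+o(1)$. By Theorem~\ref{thm:fluc} the limit is $U+\rho\Psi$, which solves the stated equation.
\end{proof}

\section{Proofs for applications from Section~\ref{sec:app}}

\begin{proof}[Proof of Proposition~\ref{prop:mse}]
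If $u_n\to u$ uniformly, then $|u_n|^2\to\int u^2$ and $\ip{u_n}{A_nu_n}\to\int u\,\cA u$. The first assertion follows from the extended continuous mapping theorem.

For the second, write $\Delta^t=\Theta(s)+\gamma^{-1}\widehat U_n^t+O(1/T)$ on the grid and expand the two quadratic forms. After multiplication by $\gamma$, the terms linear in $\widehat U_n$ converge to the stated integrals. The quadratic terms are $O_P(1/\gamma)$, and the rounding of time contributes $O_P(\gamma/T)$. For the deterministic terms, \eqref{eq:EM} and \eqref{eq:quad} give
\begin{gather*}
d\big(|\Theta|^2-\MSE\big)=E_d(\Theta^2)\to\tfrac12[\Theta^2]_0^1,\\
d\big(\ip\Theta{A_n\Theta}-\PE\big)=E_d(\Theta\,\cA\Theta)+\int_0^1\Theta D\,\dd x+o(1)\to[\Theta\,\cA\Theta]_0^1 ,
\end{gather*}
because $\int\Theta D\,\dd x=\frac12[\Theta\,\cA\Theta]_0^1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:suff}]
Centered i.i.d.\ scalars satisfy $\|T^{-1/2}\sum_{t<T}z^t\|_{L^p}\le C\|z^0\|_{L^p}$, by the Marcinkiewicz--Zygmund inequality. In (a) this gives $\|S_n(0)\|_{L^p}\le C$ and $\|S_n(x)-S_n(y)\|_{L^p}\le C|x-y|^r$ on the grid, and hence everywhere by interpolation. As $pr>1$, Kolmogorov's criterion gives tightness.

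In each case of (b), $W$ is continuous in $L^4$, so Assumption~\ref{as:2} holds. In case 1, Cauchy--Schwarz gives $\|(X_i-X_j)\ip X\theta\|_{L^p}\le C|(i-j)/d|^r$, and the proof of (a) applies. In case 2,
\[
\E(u^\top Q_n(\theta))^2\le\E\big[(u^\top X)^2\ip X\theta^2\big]\le Cu^\top\Sigma u ,
\]
and Lemma~\ref{lem:nu} applies.

In case 3, put $s=\ip\theta{A_n\theta}^{1/2}$, which is bounded in $n$. If $s=0$, then $Q_n(\theta)=0$. Otherwise let $g_t=\ip{x^t}\theta/s$ and $\tilde x^t=x^t+(g_t'-g_t)A_n\theta/s$, with fresh standard normal variables $g_t'$. The $\tilde x^t$ are independent copies of $X$, independent of $(g_t)$, and
\[
Q_n(\theta)=\frac s{\sqrt T}\sum_{t<T}g_t\tilde x^t+\Big(\frac1{\sqrt T}\sum_{t<T}(g_t^2-g_tg_t'-1)\Big)A_n\theta .
\]
The first term has the law of $s(T^{-1}\sum_{t<T}g_t^2)^{1/2}X$ with independent factors, so it is tight. The second is an $O_P(1)$ multiple of the convergent sequence $A_n\theta$.
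\end{proof}

\end{document}
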